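\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathscr{C}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mP}{\mathscr{P}}
\newcommand{\mU}{\mathscr{U}}
\newcommand{\slope}{\mathfrak{s}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\im}{\operatorname{im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Generic continuous selections of polynomials]{A short proof of the generic properties of continuous selections of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Jiao and Kim proved that the continuous selections of a generic tuple of polynomials have finitely many critical points in total, that these points are nondegenerate and have distinct critical values, and that each selection is good at infinity, and coercive if it is bounded from below. We give a short proof of all these statements. We view the critical points of the selections as ordinary critical points of one polynomial on finitely many affine subspaces, and follow them under a linear perturbation. The proof needs no Sard theorem, discriminants, stratifications or dimension theory. It also gives a smaller bound on the number of critical points.
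\end{abstract}

\maketitle

\section{Introduction}

A \emph{continuous selection} of polynomials $f_1,\ldots,f_r$ on $\RR^n$ is a continuous function which agrees at each point with one of the $f_i$. Their maximum and their minimum are the basic examples. The critical point theory of continuous selections of smooth functions goes back to Jongen and Pallaschke \cite{JP}; see \cite{Scholtes} for background.

The polynomial case was studied by Guo, Jiao and Kim \cite{GJK}. They showed that a tuple of polynomials has finitely many continuous selections, all semi-algebraic. Their main result, stated in four parts as \cite[Theorems 4.1--4.4]{GJK}, says that the following hold on an open and dense semi-algebraic set of $r$-tuples of degree at most $d$: (i) the total number of critical points of all the selections is bounded explicitly in terms of $n,d,r$; (ii) these points satisfy strict complementarity and a second order condition; (iii) different critical points have different values, even if they belong to different selections; (iv) each selection is good at infinity, that is, its slope is bounded away from zero outside a ball; (v) each selection which is bounded from below grows at least linearly. Their proof uses resultants and discriminants, the parametric Sard theorem for three families of maps, a dimension estimate in a projective compactification, and Ekeland's principle.

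Several other works are close to this subject. Generic optimality conditions under linear perturbations of the objective and constant perturbations of the constraints appear in Spingarn and Rockafellar \cite{SR}. Lee and Ph\d{a}m \cite{LP} obtained generic coercivity and uniqueness of minimizers for polynomial programs. Drusvyatskiy, Ioffe and Lewis \cite{DIL} used stratifications to show that the critical points of a perturbed semi-algebraic problem generically form finitely many analytic branches; we take from them the idea of working with such branches. Recently, Jiao, Lee and Ph\d{a}m \cite[Theorem 4.1]{JLP} proved versions of (iv) and (v) under a nondegeneracy condition on Newton polyhedra, by curve selection at infinity.

In this paper we derive (i)--(v) from a single perturbation argument. Consider
\[
L(x,\mu)=\mu_1f_1(x)+\cdots+\mu_rf_r(x),\qquad \mu_1+\cdots+\mu_r=1,
\]
with no sign condition on $\mu$. This is the polynomial of the Cayley trick \cite{GKZ}, and a version with squared multipliers occurs in \cite{GJK}. A critical point of a selection gives an ordinary critical point of $L$ on the affine subspace where the inactive $\mu_i$ vanish. Adding a linear form to $L$ amounts to adding affine functions to the $f_i$. By B\'ezout's bound and the inverse function theorem, near suitable linear forms all the critical points lie on finitely many smooth branches. Differentiating the branches gives nondegeneracy, and their local boundedness gives goodness at infinity. Differentiating the critical values separates them, and strict complementarity is a special case of this separation.

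Section \ref{sec:pre} lists the textbook facts that we use. Section \ref{sec:csp} contains the definitions and two elementary properties of continuous selections. The main theorem is stated and proved in Section \ref{sec:gen}. We compare the argument with earlier ones in Section \ref{sec:disc} and conclude in Section \ref{sec:con}. No result of \cite{GJK} is used in the proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $n,d,r$ are positive integers. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\co$ for the convex hull, $\#J$ for the number of elements of $J$, and $DG$ for the derivative of a map $G$.

\subsection{Semi-algebraic sets}
A subset of $\RR^m$ is \emph{semi-algebraic} if it is described by a finite Boolean combination of polynomial equations and inequalities. A function is semi-algebraic if its graph is.

\begin{proposition}\label{prop:sa}
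\begin{enumerate}[\upshape (i)]
\item {\upshape (Tarski--Seidenberg)} A set described by a finite formula built from polynomial equations and inequalities, Boolean operations and quantifiers over real variables is semi-algebraic.
\item The interior of a dense semi-algebraic subset of $\RR^m$ is dense and semi-algebraic.
\item A semi-algebraic set has finitely many connected components, and they are semi-algebraic.
\end{enumerate}
\end{proposition}

For (i) and (iii), see \cite[Chapter 2]{BCR}. In (ii), the interior is semi-algebraic by (i). It is dense because it contains every point of the set at which none of the nonzero polynomials in a fixed description of the set vanishes.

\subsection{Polynomial maps}
For the next two classical facts, see \cite[Lemma 11.5.1]{BCR} and \cite[Section 3.10]{Humphreys}, respectively.

\begin{proposition}\label{prop:poly}
Let $G\colon\RR^m\to\RR^m$ have polynomial components of degree at most $d$.
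\begin{enumerate}[\upshape (i)]
\item {\upshape (B\'ezout's bound)} For each $v\in\RR^m$, at most $d^m$ points $z$ satisfy $G(z)=v$ and $\det DG(z)\neq0$.
\item {\upshape (Jacobian criterion)} If $\det DG$ vanishes identically, then $P\circ G=0$ for some nonzero polynomial $P$.
\end{enumerate}
\end{proposition}

\section{Continuous selections and their critical points}\label{sec:csp}

\begin{definition}
Let $F=(f_1,\ldots,f_r)$ be a tuple of continuous functions on $X\subseteq\RR^n$. We write $\mc(F)$ for the set of continuous $f\colon X\to\RR$ whose \emph{active set}
\[
I(f,x):=\{i: f_i(x)=f(x)\}
\]
is nonempty for every $x\in X$.
\end{definition}

The following is \cite[Theorem 3.1]{GJK}. We shall not need it later, but it too has a short proof.

\begin{theorem}\label{th:finite}
If $X$ and the continuous functions $f_1,\ldots,f_r$ are semi-algebraic, then $\mc(F)$ is finite and its members are semi-algebraic.
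\end{theorem}

\begin{proof}
Partition $X$ according to which of the equalities $f_i(x)=f_j(x)$ hold, and split each part into connected components. This gives finitely many connected semi-algebraic sets $C$, on each of which any two of the $f_i$ agree everywhere or nowhere. For $f\in\mc(F)$, the $r$ sets $\{x\in C: f(x)=f_i(x)\}$ are closed in $C$, cover $C$, and are pairwise equal or disjoint. So one of them is $C$. Thus $f$ is given by a choice of one index for each $C$.
\end{proof}

From now on, $X=\RR^n$ and the $f_i$ are polynomials.

\begin{definition}\label{def:crit}
The \emph{slope} of $f\in\mc(F)$ at $x$ is
\[
\slope_f(x):=\min\big\{\|p\| : p\in\co\{\nabla f_i(x): i\in I(f,x)\}\big\}.
\]
We call $x$ a \emph{critical point} of $f$ if $\slope_f(x)=0$. Equivalently, $x$ has a \emph{multiplier}, that is, a vector $\mu\in\RR^r$ such that
\[
\mu\ge0,\qquad \mu_i=0\ \text{ for } i\notin I(f,x),\qquad \sum_i\mu_i=1,\qquad \sum_i\mu_i\nabla f_i(x)=0.
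\]
\end{definition}

\begin{remark}\label{rk:clarke}
These are the formulas (3) and (4) of \cite{GJK}, where the convex hull above is identified with the Clarke subdifferential $\partial^\circ f(x)$. The hull always contains $\partial^\circ f(x)$ by \cite[Proposition 4.3.1]{Scholtes}, but it can be larger: take $f=f_1=x$ and $f_2=-x$ at $0\in\RR$. By this inclusion, every Clarke critical point is critical in our sense, and the Clarke slope $\min\{\|p\|:p\in\partial^\circ f(x)\}$ is at least $\slope_f(x)$. Hence Theorem \ref{th:main} below holds for the Clarke notions as well.
\end{remark}

\begin{lemma}\label{lem:fermat}
Let $f\in\mc(F)$, $x\in\RR^n$ and $\varepsilon\ge0$. If $y$ minimizes $f+\varepsilon\|\cdot-x\|$, then $\slope_f(y)\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $p$ be the point of least norm in $\co\{\nabla f_i(y):i\in I(f,y)\}$. Then $\langle\nabla f_i(y),p\rangle\ge\|p\|^2$ for $i\in I(f,y)$. By continuity, only indices in $I(f,y)$ are active near $y$. Together with the minimality of $y$, this gives
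\[
-\varepsilon t\|p\|\le f(y-tp)-f(y)\le -t\|p\|^2+o(t)\qquad(t\downarrow0).
\]
Hence $\|p\|\le\varepsilon$.
\end{proof}

\section{Genericity for continuous selections}\label{sec:gen}

We begin with a lemma on polynomial maps. Its point is that the listed branches exhaust the fibres, so that no further solutions come in from infinity.

\begin{lemma}\label{lem:branches}
Let $G\colon\RR^m\to\RR^m$ be a polynomial map. Every nonempty open set $W\subseteq\RR^m$ contains a nonempty open set $V$ on which there are smooth maps $z_1,\ldots,z_k\colon V\to\RR^m$, $k\ge0$, with pairwise disjoint images, such that
\[
G^{-1}(v)=\{z_1(v),\ldots,z_k(v)\}\qquad\text{for all } v\in V.
\]
\end{lemma}

\begin{proof}
If $\det DG\equiv0$, take $k=0$ and $V=W\cap\{P\neq0\}$, with $P$ as in Proposition \ref{prop:poly}(ii). Otherwise $\Omega:=\{\det DG\ne0\}$ is open and dense. By B\'ezout's bound, we can choose $v^0\in W$ for which $k:=\#(G^{-1}(v^0)\cap\Omega)$ is largest. The inverse function theorem gives an open neighborhood $V\subseteq W$ of $v^0$ and smooth local inverses $z_1,\ldots,z_k\colon V\to\Omega$ of $G$ with disjoint images. The set
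\[
\{z\in G^{-1}(V): z=z_l(G(z))\text{ for some } l\}
\]
is closed in the open set $G^{-1}(V)$. By the maximality of $k$, it contains the dense subset $G^{-1}(V)\cap\Omega$. So it is all of $G^{-1}(V)$.
\end{proof}

Let $\mA$ be a finite set of affine subspaces of $\RR^N$ of positive dimension. For $A\in\mA$, let $T_A$ be the linear subspace parallel to $A$, and let $\pi_A\colon\RR^N\to T_A$ be the orthogonal projection. For a polynomial $h$ on $\RR^N$, the gradient of the restriction $h|_A$ is the polynomial map
\[
\nabla_Ah\colon A\to T_A,\qquad z\mapsto\pi_A\nabla h(z).
\]
A \emph{critical pair} of $h$ is a pair $(A,z)$ with $A\in\mA$, $z\in A$ and $\nabla_Ah(z)=0$.

\begin{definition}
The polynomial $h$ is \emph{regular on $\mA$} if the following hold.
\begin{enumerate}
\item[(R1)] For each critical pair $(A,z)$, the map $D(\nabla_Ah)(z)\colon T_A\to T_A$ is invertible.
\item[(R2)] If $(A,z)\neq(A',z')$ are critical pairs, then $h(z)\ne h(z')$.
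\item[(R3)] There are $c,R>0$ such that $\|\nabla_Ah(z)\|\ge c$ whenever $A\in\mA$, $z\in A$ and $\|z\|\ge R$.
\end{enumerate}
\end{definition}

These conditions depend only on the restrictions $h|_A$. Condition (R3) is Broughton's tameness \cite{Broughton}. Note that (R2) also forbids a point from being critical on two different subspaces.

\begin{proposition}\label{prop:key}
Let $g$ be a polynomial on $\RR^N$. The vectors $v$ for which $g_v:=g-\langle v,\cdot\rangle$ is regular on $\mA$ are dense in $\RR^N$.
\end{proposition}

\begin{proof}
Let $W\subseteq\RR^N$ be nonempty and open. A pair $(A,z)$ is critical for $g_v$ exactly when $\nabla_Ag(z)=\pi_Av$. For each $A\in\mA$ in turn, apply Lemma \ref{lem:branches}, in affine coordinates, to $\nabla_Ag$ and the open set $\pi_A(W)\subseteq T_A$; then replace $W$ by $W\cap\pi_A^{-1}(V)$ and compose the branches with $\pi_A$. We end with a smaller nonempty open set $W$, subspaces $A_1,\ldots,A_k\in\mA$ (not necessarily distinct) and smooth maps $z_l\colon W\to A_l$ such that, for every $v\in W$,
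\[
(A_1,z_1(v)),\ \ldots,\ (A_k,z_k(v))
\]
lists all the critical pairs of $g_v$ without repetition.

\emph{{\upshape(R1)} holds for every $v\in W$.} Differentiating $\nabla_{A_l}g(z_l(v))=\pi_{A_l}v$ gives
\[
D(\nabla_{A_l}g)(z_l(v))\circ Dz_l(v)=\pi_{A_l}.
\]
The right side maps onto $T_{A_l}$. So the first factor, an endomorphism of $T_{A_l}$, is invertible. This is (R1), since $\nabla_{A_l}g_v$ and $\nabla_{A_l}g$ differ by a constant. It also follows that
\begin{equation}\label{eq:image}
\im Dz_l(v)=T_{A_l},\qquad\text{and so}\qquad A_l=z_l(v)+\im Dz_l(v).
\end{equation}

\emph{{\upshape(R3)} holds for every $v\in W$.} Let $B\subseteq W$ be a closed ball of radius $c>0$ centered at $v$. Suppose that $z\in A\in\mA$ and $\|\nabla_Ag_v(z)\|<c$. Then $w:=v+\nabla_Ag_v(z)$ lies in $B$, and $\nabla_Ag_w(z)=0$. Hence $z$ lies in the compact set $z_1(B)\cup\cdots\cup z_k(B)$.

\emph{{\upshape(R2)} holds for some $v\in W$.} Consider the critical values
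\[
\varphi_l(v):=g(z_l(v))-\langle v,z_l(v)\rangle .
\]
Since $\nabla g(z_l(v))-v$ is orthogonal to $T_{A_l}=\im Dz_l(v)$, the chain rule gives
\begin{equation}\label{eq:envelope}
\nabla\varphi_l(v)=-z_l(v).
\end{equation}
Suppose that $\varphi_l=\varphi_{l'}$ on a nonempty open set. Then $z_l=z_{l'}$ on that set by \eqref{eq:envelope}, hence $A_l=A_{l'}$ by \eqref{eq:image}, and therefore $l=l'$. So the finitely many sets $\{\varphi_l=\varphi_{l'}\}$ with $l\ne l'$ are closed and nowhere dense in $W$. Any $v\in W$ outside their union satisfies (R2).
\end{proof}

We can now prove the main theorem. Let $\mP$ be the space of $r$-tuples of real polynomials of degree at most $d$ in $n$ variables, with the coefficients as coordinates.

\begin{theorem}\label{th:main}
There is an open and dense semi-algebraic set $\mU\subseteq\mP$ such that every $F=(f_1,\ldots,f_r)\in\mU$ has the following properties.
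\begin{enumerate}[\upshape (i)]
\item At most $d^{\,n-1}\big((d+1)^r-1\big)$ points are critical for some $f\in\mc(F)$.
\item Let $x$ be a critical point of $f\in\mc(F)$, and let $J=I(f,x)$. Then the gradients $\nabla f_i(x)$, $i\in J$, are affinely independent, the multiplier $\mu$ is unique, and $\mu_i>0$ for all $i\in J$. Moreover, $H:=\sum_{i\in J}\mu_i\nabla^2f_i(x)$ defines a nondegenerate bilinear form on
\[
Y:=\{y\in\RR^n:\langle\nabla f_i(x),y\rangle=0\text{ for all } i\in J\}.
\]
In particular, $Hy\neq0$ for every nonzero $y\in Y$.
\item If $x\ne\tilde x$ are critical points of $f,\tilde f\in\mc(F)$, respectively, then $f(x)\neq\tilde f(\tilde x)$. Here $f=\tilde f$ is allowed.
\item There are $c,R>0$ such that $\slope_f(x)\ge c$ for all $f\in\mc(F)$ and $\|x\|\ge R$.
\item If $f\in\mc(F)$ is bounded from below, then $f(x)\ge\frac c4\|x\|$ for all sufficiently large $\|x\|$. In particular, $f$ is coercive. It has exactly one global minimizer.
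\end{enumerate}
\end{theorem}

\begin{proof}
Put $L_F(x,\mu):=\sum_{i=1}^r\mu_if_i(x)$ on $\RR^n\times\RR^r$. Let $\mA$ consist of the subspaces
\[
A_J:=\Big\{(x,\mu):\ \sum_i\mu_i=1,\ \ \mu_i=0\text{ for } i\notin J\Big\},\qquad\emptyset\neq J\subseteq\{1,\ldots,r\}.
\]
Then $T_{A_J}$ consists of the $(y,\nu)$ with $\sum_i\nu_i=0$ and $\nu_i=0$ for $i\notin J$.

The set of $F\in\mP$ for which $L_F$ is regular on $\mA$ is semi-algebraic, because (R1)--(R3) are formulas of the kind in Proposition \ref{prop:sa}(i). It is dense by Proposition \ref{prop:key}, because for $(a,b)\in\RR^n\times\RR^r$ we have, on every $A_J$,
\begin{equation}\label{eq:tilt}
L_F(x,\mu)-\langle a,x\rangle-\langle b,\mu\rangle=\sum_{i=1}^r\mu_i\big(f_i(x)-\langle a,x\rangle-b_i\big).
\end{equation}
Let $\mU$ be its interior, which is dense and semi-algebraic by Proposition \ref{prop:sa}(ii).

Fix $F\in\mU$ and write $L=L_F$, so that $\nabla L(x,\mu)=\big(\sum_i\mu_i\nabla f_i(x),F(x)\big)$. Let $f\in\mc(F)$, $x\in\RR^n$ and $J=I(f,x)$. Since $f_i(x)=f(x)$ for $i\in J$, the vector $(0,F(x))$ is orthogonal to $T_{A_J}$. Hence, whenever $(x,\mu)\in A_J$,
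\begin{equation}\label{eq:dict}
L(x,\mu)=f(x),\qquad \nabla_{A_J}L(x,\mu)=\Big(\sum_{i\in J}\mu_i\nabla f_i(x),\,0\Big).
\end{equation}
In particular, a critical point $x$ of $f$ with multiplier $\mu$ gives a critical pair $(A_J,(x,\mu))$ of $L$ with value $f(x)$.

(i) The map $\nabla_{A_J}L$ has degree at most $d$, and $\dim A_J=n+\#J-1$. By (R1) and B\'ezout's bound, the number of critical pairs is at most
\[
\sum_{s=1}^r\binom rs d^{\,n+s-1}=d^{\,n-1}\big((d+1)^r-1\big).
\]

(ii) Let $\mu$ be a multiplier. If $\mu_j=0$ for some $j\in J$, then $J\setminus\{j\}\neq\emptyset$ and $(x,\mu)\in A_{J\setminus\{j\}}\subsetneq A_J$. This point is then critical on both subspaces, contrary to (R2). So $\mu_j>0$ for all $j\in J$.

The derivative of $\nabla_{A_J}L$ at $(x,\mu)$ sends $(y,\nu)\in T_{A_J}$ to
\[
\pi_{A_J}\Big(Hy+\sum_{i\in J}\nu_i\nabla f_i(x),\ \big(\langle\nabla f_i(x),y\rangle\big)_{i=1}^r\Big).
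\]
If $y\in Y$, the entries of the second component indexed by $J$ vanish, so this component projects to zero. Thus (R1) shows that, for $y\in Y$ and $\nu\in\RR^J$,
\begin{equation}\label{eq:kernel}
\sum_{i\in J}\nu_i=0,\quad Hy+\sum_{i\in J}\nu_i\nabla f_i(x)=0\qquad\Longrightarrow\qquad y=0,\quad\nu=0.
\end{equation}
The case $y=0$ is the affine independence, which makes $\mu$ unique. Now let $y\in Y$ with $Hy\perp Y$. As the active gradients span $Y^\perp$, we have $Hy+\sum_{i\in J}\nu_i\nabla f_i(x)=0$ for some $\nu$. Subtracting a multiple of $\mu$ from $\nu$, we may assume that $\sum_{i\in J}\nu_i=0$. Then $y=0$ by \eqref{eq:kernel}.

(iii) The two points give different critical pairs, with values $f(x)$ and $\tilde f(\tilde x)$. Apply (R2).

(iv) This follows from \eqref{eq:dict} and (R3), since $\|(x,\mu)\|\ge\|x\|$.

(v) Let $f^*:=\inf f>-\infty$ and $x\in\RR^n$. The continuous function $f+\frac c2\|\cdot-x\|$ tends to $+\infty$ at infinity, so it has a minimizer $y$. Lemma \ref{lem:fermat} gives $\slope_f(y)\le c/2$, and then $\|y\|<R$ by (iv). Therefore
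\[
f(x)\ge f(y)+\frac c2\|y-x\|\ge f^*+\frac c2\big(\|x\|-R\big),
\]
which is at least $\frac c4\|x\|$ once $\|x\|\ge2R+4|f^*|/c$. In particular, $f$ attains its infimum. Every minimizer is critical by Lemma \ref{lem:fermat} with $\varepsilon=0$, so there is only one by (iii).
\end{proof}

\begin{remark}
The bound $B_0(n,d,r)$ of \cite[Theorem 4.1]{GJK} is a sum of positive terms, the first being $(d+1)(2d+1)^{n+r-1}$. The bound in (i) is less than $(d+1)^{n+r-1}$, and hence less than $B_0(n,d,r)$. Thus Theorem \ref{th:main} contains Theorems 4.1--4.4, Proposition 4.2 and Corollary 4.2 of \cite{GJK}.
\end{remark}

\begin{remark}
The auxiliary Proposition 4.1 of \cite{GJK} says that generically $\#I(f,x)\le n+1$ at every point, critical or not. We did not need this, but it is easily added. If $n+2$ specified polynomials $f_i$ take a common value $t$ at a point $x$, then their $n+2$ constant terms are polynomial functions of $(x,t)$ and the other coefficients of $F$. Such tuples $F$ therefore lie in the image of a polynomial map in $\dim\mP-1$ variables. By Proposition \ref{prop:poly}(ii), applied with one dummy variable, they lie in the zero set of a nonzero polynomial. It suffices to remove these finitely many zero sets from $\mU$.
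\end{remark}

\section{Discussion of the perturbations and of earlier proofs}\label{sec:disc}

The proof varies only $n+r$ parameters. So it also applies when the nonlinear terms of the polynomials are prescribed.

\begin{corollary}
For every $F\in\mP$ there is an open and dense semi-algebraic set of $(a,b)\in\RR^n\times\RR^r$ for which the tuple $\big(f_i-\langle a,\cdot\rangle-b_i\big)_{i=1}^r$ has properties {\upshape(i)--(v)} of Theorem \ref{th:main}.
\end{corollary}

\begin{proof}
The set of $(a,b)$ for which the polynomial in \eqref{eq:tilt} is regular on $\mA$ is semi-algebraic, and it is dense by Proposition \ref{prop:key}. Take its interior. Properties (i)--(v) were deduced from regularity alone.
\end{proof}

The main saving over \cite{GJK} comes from dropping the sign condition on the multipliers. There it is enforced by writing $\mu_k=\lambda_k^2$. The resulting Lagrangian has a singular Hessian whenever an active $\lambda_k$ vanishes. So affine independence and strict complementarity are established first, by separate arguments, and distinct values and goodness at infinity each need a further genericity argument. With signed multipliers, the perturbation \eqref{eq:tilt} is an arbitrary linear form in all the variables. Affine independence and strict complementarity then become consequences of (R1) and (R2).

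Several individual steps are known. Lemma \ref{lem:branches} is a special case of \cite[Theorem 3.7]{DIL}, which rests on stratification and semi-algebraic triviality. For polynomial maps, the familiar device of choosing a fibre of maximal size replaces both tools. Making a function Morse by a linear perturbation is classical, and \eqref{eq:envelope} is the usual envelope identity for the Legendre transform. Absorbing a small gradient into the linear coefficients, as we did for (R3), is also a step in the proof of \cite[Theorem 4.3]{GJK}. The penalization in (v) is the standard finite-dimensional substitute for Ekeland's principle \cite{HU}. Our contribution is the reduction of the whole theorem to Proposition \ref{prop:key}, whose three conditions are read off from the same branches.

The remaining topics of \cite{GJK}, such as isolated local minimizers, {\L}ojasiewicz inequalities and error bounds, are not treated here. The generic error bound \cite[Corollary 5.1]{GJK} uses genericity only through goodness at infinity, which is Theorem \ref{th:main}(iv).

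\section{Conclusions}\label{sec:con}

The generic properties of continuous selections of polynomials follow from one statement about a smooth function: after an arbitrarily small linear perturbation, the restrictions of a polynomial to finitely many affine subspaces are tame Morse functions whose critical values are all different. This gives the theorem of Guo, Jiao and Kim for all $n,d,r\ge1$, with a smaller bound on the number of critical points. It also shows that perturbing the constant terms and one common linear term is enough.

\begin{thebibliography}{99}

\bibitem{BCR}
J.~Bochnak, M.~Coste and M.-F.~Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, Berlin, 1998.

\bibitem{Broughton}
S.~A. Broughton.
\newblock Milnor numbers and the topology of polynomial hypersurfaces.
\newblock {\em Inventiones Mathematicae}, 92:217--241, 1988.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis.
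\newblock Generic minimizing behavior in semialgebraic optimization.
\newblock {\em SIAM Journal on Optimization}, 26(1):513--534, 2016. arXiv:1504.07694.

\bibitem{GKZ}
I.~M. Gelfand, M.~M. Kapranov and A.~V. Zelevinsky.
\newblock {\em Discriminants, Resultants, and Multidimensional Determinants}.
\newblock Birkh\"auser, Boston, 1994.

\bibitem{GJK}
F.~Guo, L.~Jiao and D.~S. Kim.
\newblock On continuous selections of polynomial functions.
\newblock arXiv:2007.03952, 2020.

\bibitem{HU}
J.-B. Hiriart-Urruty.
\newblock A short proof of the variational principle for approximate solutions of a minimization problem.
\newblock {\em American Mathematical Monthly}, 90:206--207, 1983.

\bibitem{Humphreys}
J.~E. Humphreys.
\newblock {\em Reflection Groups and Coxeter Groups}.
\newblock Cambridge University Press, Cambridge, 1990.

\bibitem{JLP}
L.~Jiao, J.~H. Lee and T.~S. Ph\d{a}m.
\newblock Pareto optimality under nondegeneracy at infinity.
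\newblock arXiv:2610.24983, 2026.

\bibitem{JP}
H.~Th. Jongen and D.~Pallaschke.
\newblock On linearization and continuous selections of functions.
\newblock {\em Optimization}, 19(3):343--353, 1988.

\bibitem{LP}
G.~M. Lee and T.~S. Ph\d{a}m.
\newblock Generic properties for semialgebraic programs.
\newblock {\em SIAM Journal on Optimization}, 27(3):2061--2084, 2017.

\bibitem{Scholtes}
S.~Scholtes.
\newblock {\em Introduction to Piecewise Differentiable Equations}.
\newblock Springer, New York, 2012.

\bibitem{SR}
J.~E. Spingarn and R.~T. Rockafellar.
\newblock The generic nature of optimality conditions in nonlinear programming.
\newblock {\em Mathematics of Operations Research}, 4(4):425--430, 1979.

\end{thebibliography}

\end{document}
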